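# The Price of Eviction: Tight Limits on Rare-Label Weighting in Constant-Step Asynchronous Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—FedRAW protects slow clients that hold rare labels by reweighting a small buffer of uploaded models. We determine the best that any such reweighting can achieve. We consider a fixed set of fast and slow clients and a buffer with at least two slots and at most one per fast client. The objectives are smooth with bounded gradients, clients take exact gradient steps of one common constant size, and every client has a fixed positive share of the target. Let one upload in $\kappa$ come from a slow client. For large $\kappa$, sufficiently small $\varepsilon$ and memoryless arrivals, the optimal worst-case number of uploads needed to produce a model with gradient norm at most $\varepsilon$ is $\Theta(\kappa^{3/2}\varepsilon^{-3})$. It is $\Theta(\kappa^2\varepsilon^{-3})$ if slow uploads are regularly spaced. It is also $\Theta(\kappa^2\varepsilon^{-3})$ under memoryless arrivals if the error is averaged over all broadcast models. The lower bounds hold on convex instances, even for weights that know the objectives and all future arrivals. The upper bounds use online weights in $\{0,1\}$. Under memoryless arrivals, one slot protected from eviction reduces the cost of producing such a model to $O(\kappa\varepsilon^{-3})$.

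**Impact Statement**—Server-side weighting is attractive because clients need no modification. In the setting above, it has a worst-case cost that no rarity score removes: speeding up the fast clients increases the number of updates needed from the slow ones. The cause is the eviction rule, which the server also controls.

## I. Introduction

In asynchronous federated learning, the clients that hold rare labels may also be the slowest. Bajpai, Saxena, Lalanda and Vega [1] show that a server averaging its most recent uploads can then lose those labels. Their method, FedRAW, keeps one buffer entry per client and raises the weights of rare-label clients.

However, their convergence theorem concerns an objective in which each client's share is its expected aggregation weight. The rare clients' share therefore vanishes as they become slower. Their experiments also show rare-label accuracy falling below 1% at the largest speed ratio tested. Neither observation says whether better weights would help.

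We therefore ask: *if rare clients must keep a fixed share of the objective, how fast can the best possible aggregation weights train?*

The obstacle is that an evicting buffer cannot hold a model still. Between two rare uploads, a model survives only inside a rare client's unfinished job, or by being retrained repeatedly by common clients. Common data thus enters in long runs, and long runs force a small step size. The server can limit the damage by admitting common data only when two rare uploads happen to be close together. We show that this strategy is optimal up to constants.

Our results assume a fixed number of clients in two speed classes, an evicting buffer, exact gradients, one constant step size, and sufficiently high accuracy (Sections III-A and IV). The contributions are:

- We prove a lower bound for all aggregation weights, in terms of a truncated mean of the gap between rare uploads (Theorem 1).
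- We give an online rule with a corresponding upper bound (Theorem 2). The optimal exponent of $\kappa$ is $3/2$ for memoryless arrivals, $2-\frac1{s+1}$ for gaps made of $s$ equal memoryless phases, and $2$ for regular gaps (Corollary 1).
- For the criterion used in [1], the squared gradient averaged over all events, we show that all weights have exponent at least $2$. This includes FedRAW's weights. The exponent $2$ is attained under memoryless arrivals (Theorem 3).

## II. Related Work

### A. Buffer-Based Asynchronous FL

FedRAW [1] and the parameter version of FedFa [2] broadcast a convex combination of buffered models. This is the class we study. FedBuff [3], CA2FL [4] and FedAsync [5] update a persistent server model and lie outside it.

### B. Objective Bias and Time Complexity

Unequal local work or update rates change the objective being optimized, and reweighting can correct this [6], [7]. Rescaled ASGD [8] uses client-specific step sizes. Its upper bound contains an $\varepsilon^{-3}$ term that is quadratic in the slowest computation time. For unrestricted servers with exact gradients, the optimal time is linear in the slowest computation time [9], [10]. Those lower bounds cannot detect the superlinear cost proved here.

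### C. Local Steps and Data Ordering

Lower bounds for Local SGD [11], [12] fix the averaging weights. Closest to our argument are the bounds of Rajput et al. [13] and Cha et al. [14], which hold for every permutation of the data and, in [14], for weighted averages of iterates. From this literature we borrow two devices: using separate coordinates for different step-size ranges, and turning an oscillation into a one-sided bias. Our server can also mix stale models during training, which requires a different argument.

Proposition 2 is a version of known ordering bounds [15], [16]. Tracing asynchronous averages back through time appears in [17], and our queueing estimates follow Kingman [18].

**Table I.** Expected number of uploads, in units of $L\Delta\sqrt G/\varepsilon^3$, under the assumptions of Section IV.

| Server | Rare arrivals | Criterion | Cost |
|---|---|---|---|
| Best weights | Memoryless | Average over events | $\Theta(\kappa^2)$ |
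| Best weights | Memoryless | One output model | $\Theta(\kappa^{3/2})$ |
| Best weights | Regular | One output model | $\Theta(\kappa^2)$ |
| One protected slot | Memoryless | One output model | $O(\kappa)$ |

## III. Relay Weighting

### A. Buffer and Arrival Model

*Objective.* There are $N$ clients, split into common clients $\mathcal C$ and $m\ge1$ rare clients $\mathcal R$. The target is $f=\sum_i\alpha_iF_i$, with fixed shares $\alpha_i>0$ summing to one. Uniform shares and normalized rarity scores are both allowed. Let $\alpha=\min_i\alpha_i$, and let $\alpha_{\mathcal C}$ and $\alpha_{\mathcal R}$ be the class totals.

An *instance* consists of $L$-smooth functions $F_i$ with $\|\nabla F_i\|^2\le G$ and a point $\theta^0$ with $f(\theta^0)-\inf f\le\Delta$.

*Training.* A *job* is $Q$ exact gradient steps on one client's objective. All jobs use the same step size $\eta\le1/(4LQ)$, the range assumed in [1]. At event $0$, all clients start from $\theta^0$ and the buffer holds $K$ copies of it. At each event $t\ge1$, one client uploads its result into the buffer. The server forms a convex combination $\theta^t$ of the buffer, and that client starts its next job from $\theta^t$.

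*Buffer.* The buffer is FedFa's sliding window or FedRAW's deduplicated window, with $2\le K\le|\mathcal C|$. The entry evicted is the one uploaded earliest. Call a stretch of consecutive common uploads a *pass* if every common client appears in it. We use two properties.

- **(B1)** After $K$ consecutive passes, no earlier entry remains.
- **(B2)** The buffer contains the current upload. It also contains the previous one if that came from another client.

The lower bounds need only (B1), which also holds if a replaced entry keeps its queue position. In that variant, old common entries disappear in one pass. While a rare or initial entry remains, some common client is absent, so each pass causes an eviction.

*Arrivals.* Let $t_k$ be the event of the $k$-th rare upload, with $t_0=0$. The $k$-th *gap* consists of events $t_{k-1}+1,\dots,t_k$. Gap lengths are independent copies of a variable $D\ge1$ with mean $\kappa$, so $n$ rare uploads take $\kappa n$ events in expectation. Within each class, uploaders are drawn independently with fixed probabilities $q_i\ge q>0$, independently of the gap lengths.

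Geometric $D$ gives independent arrivals with $P(i)$ proportional to client speed, the model in Section IV-A of [1]. We call this case *memoryless*.

The relevant property of the gap law is

$$b(u)=\min\{b\in\mathbb N:\ \mathbb E[D\,\mathbf 1\{D\le b\}]\ge u\},\qquad 0<u<\kappa .$$

It is the gap length that the server must accept in order to admit $u$ events per rare upload on average.

### B. Passing a Token through Short Gaps

Set

$$u_+=2+\frac{8}{\alpha q^4},\qquad b=b(u_+),\qquad M=\lceil Nb/\alpha\rceil .$$

Relay weighting always puts weight one on a single entry. By default, an uploader gets its own upload back.

The server follows one model, the *token*, and counts the jobs $n_i$ that client $i$ has contributed to it. A *trial* begins when a designated rare client, the *holder*, uploads the token. The first trial begins at event $0$, with token $\theta^0$ and any holder. A trial may carry a *request* $(j,i)\in\mathcal C\times\mathcal R$, and it proceeds as follows.

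1. The holder starts from the token. So does the next uploader, if it is a different client.
2. The trial *succeeds* if the following gap has length $3\le D\le b$, its first and last common uploads come from $j$, and its closing upload comes from $i$. In that case $i$ is started from the last upload of $j$ and becomes the holder.
3. The holder's next upload is the new token and begins the next trial.

Property (B2) makes these steps feasible. Each trial adds one rare job and $J$ common jobs to the token, where $1\le J\le b$ on success and $J=0$ otherwise.

**Algorithm 1: Relay-Server.** Fix $j_0\in\mathcal C$. In round $k=1,2,\dots$:

1. For each $j\in\mathcal C$: while $n_j<\alpha_jkM$, run a trial with request $(j,\text{current holder})$.
2. For each $i\in\mathcal R$: run trials with request $(j_0,i)$ until one succeeds. Then, while $n_i<\alpha_ikM$, run a trial without a request.

The rule uses arrival information and counters, and never inspects a model.

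## IV. Analysis

*Assumptions.* Positive constants $c,C,C_0,\dots$ depend only on $N$, $K$, $Q$, the shares $\alpha_i$ and the probabilities $q_i$. The unindexed constants $c$ and $C$ may change from line to line. Put $\Lambda=L\Delta\sqrt G/\varepsilon^3$. We assume throughout that

$$C_0\log^2(2+\kappa\Lambda)\ \le\ \frac{\sqrt G}{\varepsilon}\ \le\ \frac{L\Delta}{\varepsilon^2}\tag{1}$$

for a sufficiently large $C_0$. This holds for all sufficiently small $\varepsilon$.

### A. Forced Training under Eviction

Cut the common uploads of each gap greedily into passes, and group the passes into *sweeps* of $K+1$ passes each.

A *lineage* is a sequence of jobs, each of which starts while the upload of the preceding job is in the buffer. For the first job, a copy of $\theta^0$ plays the role of the preceding upload.

**Proposition 1 (Forced training).** *Suppose a sweep in gap $k$ ends before the last upload of a lineage. Then either the lineage has an upload in that sweep, or one of its rare jobs spans the gap, starting by $t_{k-1}$ and ending no earlier than $t_k$.*

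Suppose the lineage has no upload in the sweep, and take its first job uploaded after the sweep. The preceding upload was made before the sweep. By (B1), the job therefore started before the sweep's last pass. Its client did not upload during that pass, so the client is rare. A rare job starts and ends only at events of the form $t_l$, which gives the claim. □

### B. Convergence along a Balanced Lineage

Let $\vartheta_0=\theta^0$ and $\vartheta_{s+1}=\vartheta_s-\eta\nabla F_{i_s}(\vartheta_s)$. Define the count discrepancies

$$d_{s,i}=|\{l<s:i_l=i\}|-\alpha_is,\qquad \delta_s=\sum_i|d_{s,i}| .$$

**Proposition 2 (Balanced orders).** *For every order $(i_s)$ and every $S$,*

$$\sum_{s<S}\|\nabla f(\vartheta_s)\|^2\le\frac{4\Delta}{\eta}+10L^2\eta^2G\sum_{s\le S}\delta_s^2 .$$

Put $z_s=\vartheta_s+\eta\sum_id_{s,i}\nabla F_i(\vartheta_s)$. Then $\|z_s-\vartheta_s\|\le\eta\sqrt G\,\delta_s$, and

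$$z_{s+1}-z_s=-\eta\nabla f(\vartheta_s)+\eta\sum_id_{s+1,i}\big(\nabla F_i(\vartheta_{s+1})-\nabla F_i(\vartheta_s)\big).$$

Thus $z_{s+1}=z_s-\eta(\nabla f(z_s)+e_s)$ with $\|e_s\|\le L\eta\sqrt G(\delta_s+\delta_{s+1})$. Since $\eta L\le1$, smoothness gives

$$f(z_{s+1})\le f(z_s)-\tfrac\eta2\|\nabla f(z_s)\|^2+\tfrac\eta2\|e_s\|^2 .$$

Sum over $s$ and use $\|\nabla f(\vartheta_s)\|^2\le2\|\nabla f(z_s)\|^2+2L^2\eta^2G\delta_s^2$. □

### C. Optimal Weighting under Eviction

**Theorem 1 (Limit of all weights).** *There are constants $u_-\in(0,\frac12]$, $b_0$ and $c$ with the following property. If (1) holds and $b(u_-)\ge b_0$, there is a convex instance on $\mathbb R^5$ such that, for every $\eta\le1/(4LQ)$, the following event has probability at least $3/4$ over the arrivals.*

*For all weight sequences simultaneously, every convex combination $\theta$ of $\theta^0$ and the models uploaded up to rare upload number $\lfloor c\,b(u_-)\Lambda\rfloor$ satisfies $\|\nabla f(\theta)\|>\varepsilon$.*

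**Theorem 2 (Convergence of relay weighting).** *Suppose (1) holds and $\kappa>u_+$. There is a step size such that, on every instance, convex or not, relay weighting outputs a model with $\|\nabla f\|\le\varepsilon$ within $C\,b(u_+)\Lambda$ rare uploads, with probability at least $1/2$.*

The proofs are in Supplementary Sections S-I and S-II.

Let $n^\star$ be the least number of rare uploads within which some step size and weighting rule output such a model with probability at least $1/2$ on every instance. The output may be any convex combination of the models seen. Let $T^\star=\kappa n^\star$ be the corresponding expected number of events.

**Corollary 1 (Exponents).** *Under (1) and for sufficiently large $\kappa$:*

1. *Under memoryless arrivals, $T^\star=\Theta(\kappa^{3/2}\Lambda)$.*
2. *If $D$ is a sum of $s$ independent geometric variables of mean $\kappa/s$, then $T^\star=\Theta(\kappa^{2-1/(s+1)}\Lambda)$, with constants also depending on $s$.*
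3. *If $\kappa/2\le D\le2\kappa$ almost surely, then $T^\star=\Theta(\kappa^2\Lambda)$.*

In case 2, for $s\le d\le\kappa$,

$$P(D=d)=\binom{d-1}{s-1}\Big(\frac s\kappa\Big)^s\Big(1-\frac s\kappa\Big)^{d-s}=\Theta(d^{s-1}/\kappa^s).$$

Hence $b(u)=\Theta(\kappa^{s/(s+1)})$ for each fixed $u$. Case 1 is $s=1$. In case 3, $\kappa/2\le b(u)\le2\kappa$. Now apply Theorems 1 and 2. □

### D. Average Error over Broadcast Models

Theorem 1 of [1] bounds the squared gradient averaged over all events. For our target and a budget of $n$ rare uploads, this criterion is

$$\mathcal E_n=\frac1{\kappa n}\,\mathbb E\sum_{t=1}^{t_n}\|\nabla f(\theta^t)\|^2 .$$

**Theorem 3 (Average error).** *Suppose (1) holds and $\kappa$ exceeds a sufficiently large constant.*

1. *There is a convex instance on $\mathbb R^2$ on which $\mathcal E_n>\varepsilon^2$ for all $1\le n\le c\kappa\Lambda$. This holds for every gap law of mean $\kappa$, every $\eta\le1/(4LQ)$ and every weighting rule.*
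2. *Under memoryless arrivals, relay weighting with a suitable step size has $\mathcal E_n\le\varepsilon^2$ on every instance, for all $n\ge C\kappa\Lambda$.*

The proof is in Supplementary Section S-III.

### E. Effect of a Protected Slot

**Proposition 3 (One protected slot).** *Assume (1), memoryless arrivals and $\kappa\ge2$. If the server may keep one upload of its choice, then $O(\Lambda)$ rare uploads suffice to output a model with $\|\nabla f\|\le\varepsilon$ with probability at least $1/2$.*

Keep the token in the protected slot. Choose a client minimizing $n_i/\alpha_i$, start it from the token at its next upload, and store its following upload as the new token. The ratios $n_i/\alpha_i$ stay within $1/\alpha$ of each other, so $\delta_s\le C$.

Take $\eta=c\varepsilon/(L\sqrt G)$, and output the starting point of a uniformly random one of the first $\lceil C\Lambda\rceil$ token jobs. Proposition 2 gives $\mathbb E\|\nabla f\|^2\le\varepsilon^2/4$. Each job takes $O(1)$ rare uploads in expectation. Apply Markov's inequality to the error and to the duration. □

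**Remarks.** *(i) Faster clients can slow training.* If the rare clients' speeds are fixed, $n^\star$ measures wall-clock time. Under memoryless arrivals it grows as $\sqrt\kappa$ when the common clients speed up, for as long as (1) holds.

*(ii) Buffer presence does not cap influence.* Theorem 2 reaches any prescribed positive shares, however seldom rare clients are in the buffer.

## V. Limitation

The constants depend on the number of clients, and the clients form two speed classes. The step size is constant and shared, so decaying and client-specific step sizes are not covered. Negative weights and control over client scheduling are also excluded.

The lower bounds apply to any noise model that permits exact gradients, but the upper bounds are proved only for exact gradients. We do not determine the exact complexity of FedRAW's own fixed scores. All results are worst-case, and relay weighting has not been evaluated experimentally.

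## VI. Conclusion

For constant-step averaging of an evicting buffer, suitable weights can give rare clients any fixed share of the objective. At high accuracy and under memoryless arrivals, the optimal cost grows as $\kappa^2$ for the average broadcast model and as $\kappa^{3/2}$ for a selected one. No rarity score improves these exponents. Protecting one slot from eviction lowers the second to at most $1$.

# Supplementary Material

## S-I. Proof of Theorem 1

### A. Setup and Notation

Regard the common uploaders of a gap as the first $D-1$ terms of an infinite i.i.d. sequence independent of $D$. Let $\sigma_j\ge j$ be the number of terms in its first $j$ sweeps. The gap contains at least $j$ sweeps exactly when $\sigma_j<D$.

The increments of $\sigma_j$ are i.i.d. with exponential tails. Fix an integer constant $\mu$ with $\mathbb Ee^{2\sigma_1/\mu}\le2$. Markov's and Jensen's inequalities give

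$$P(\sigma_j>\mu j)\le e^{-j},\qquad \mathbb Ee^{2\sigma_j/(\mu j)}\le2 .\tag{2}$$

The hard instance combines a *slope*, which defeats small steps, with two *gates*, which defeat large steps.

### B. The Slope

On a coordinate $v$ starting at $0$, take a convex $\psi$ with $\psi'=-2\varepsilon$ for $v\le\Delta/(8\varepsilon)$. Beyond that point, $\psi'$ rises at rate $\alpha_{\mathcal R}L$ until it reaches $0$, and then stays at $0$. Give rare clients $\psi/\alpha_{\mathcal R}$ and common clients the zero function.

These functions are $L$-smooth. By (1), their gradients have norm at most $\sqrt G/3$, and the initial suboptimality is $\Delta/4+2\varepsilon^2/(\alpha_{\mathcal R}L)\le\Delta/2$.

The largest $v$ among all uploads increases only at rare uploads, and by at most $2Q\eta\varepsilon/\alpha_{\mathcal R}$ each time. Hence every convex combination of models up to event $t_n$ has

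$$\|\nabla f\|\ge2\varepsilon\qquad\text{if}\qquad n\le\frac{\alpha_{\mathcal R}\Delta}{16Q\eta\varepsilon^2}.\tag{3}$$

### C. The Gate

Fix $0<\lambda\le1/6$ and put $U=4/(\alpha\lambda)$. Let $\phi(0)=0$ and $\phi'(v)=\min\{v_+,U\}$. For $z=(x,y)$, define

$$h(z)=\phi(x-y)+\phi(-x-y)+\phi(y),\qquad h_i(z)=h(z)-u_ix,$$

where

$$u_i=\frac{4}{\alpha_{\mathcal C}\lambda}\quad(i\in\mathcal C),\qquad u_i=-\frac{4}{\alpha_{\mathcal R}\lambda}\quad(i\in\mathcal R).$$

Then $\sum_i\alpha_ih_i=h$. Each $h_i$ is convex and $3$-smooth, with gradient norm at most $3U$. Training starts at $(0,2)$, where $h-\inf h=2$, and uses a step size $a\le1/4$. The two classes push $x$ in opposite directions, and a large $|x|$ pushes $y$ away from its optimum.

Let $\Omega=\{0\le y\le U,\ |x|\le y+U\}$. For $|\nu|\le\lambda$, put

$$V_\nu(z)=y-\nu x,\qquad Z_\nu(z)=(2-V_\nu(z))_+ .$$

**Lemma 1.** *All models remain in $\Omega$. If $z\in\Omega$ and $V_\lambda(z)\ge1$, then $\|\nabla h(z)\|\ge2/5$. If a job of client $i$ maps $z$ to $\tilde z$ and $|\nu'-\nu|\le a/4$, then*

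$$Z_\nu(\tilde z)\le\big(Z_{\nu'}(z)+Qa(3+\nu u_i)\big)_+ .\tag{4}$$

*Proof.* On $\Omega$, write $p=(|x|-y)_+\le U$. Then $\nabla h=(p\operatorname{sgn}x,\ y-p)$, so one gradient step gives

$$x^+=x-ap\operatorname{sgn}x+au_i,\qquad y^+=(1-a)y+ap .$$

Thus $0\le y^+\le U$ and $|x^+|-y^+\le(1-2a)p+a(y+U)\le U$. Since $\Omega$ is convex, averaging also preserves it.

With $g=\|\nabla h(z)\|$, we have $p\le g$, $y\le2g$ and $|x|\le3g$. Hence $V_\lambda(z)\le5g/2$, which is the second claim.

Since $|\nu|\le1/6$,

$$V_\nu(z^+)\ge V_\nu(z)+a\big(\tfrac p2-y\big)-a\nu u_i,\qquad \tfrac p2-y\ge\tfrac{|x|}2-\tfrac32y\ge\tfrac{|x|}4-\tfrac32V_\nu(z).$$

Using $V_\nu(z)\ge V_{\nu'}(z)-a|x|/4$, we obtain

$$V_\nu(z^+)\ge\big(1-\tfrac32a\big)V_{\nu'}(z)-a\nu u_i .$$

Therefore $Z_\nu(z^+)\le(Z_{\nu'}(z)+a(3+\nu u_i))_+$. Apply this once, and then $Q-1$ more times with $\nu'=\nu$, to get (4). □

### D. No Weights Pass the Gate

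**Lemma 2.** *There are constants $r_0\ge24$, $C_1$ and $u_-\in(0,\frac12]$ with the following property. Let $r\ge r_0$ be an integer with $ar\ge8\lambda$ and $C_1r<b(u_-)$. With probability at least $1-Cne^{-c/(ar)}$, every upload up to event $t_n$ has $V_\lambda\ge1$, for all weight sequences simultaneously.*

*Proof.* *(a) Reduction to one lineage.* Fix the arrivals, the weights and an upload. We build a lineage backwards from this upload and label its jobs. The last job has label $\lambda$.

Call a job *late* if it is common and is uploaded after the $r$-th sweep of its gap. Given a job with label $\nu$, set

$$\nu'=\begin{cases}\max\{\nu-a/4,\,-\lambda\}&\text{if the job is late,}\\ \min\{\nu+a/4,\,\lambda\}&\text{otherwise.}\end{cases}$$

The job started from a convex combination of buffer entries. Since $Z_{\nu'}$ is convex, its value at one of those entries is at least its value at the combination. If that entry is the initial point, where $Z_{\nu'}=0$, stop. Otherwise, give the job that produced the entry the label $\nu'$ and continue.

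Define the *cost* of a job of client $i$ with label $\nu$ to be $3+\nu u_i$. By iterating (4), the chosen upload can have $V_\lambda<1$ only if some final segment of the lineage has total cost above $1/(Qa)$.

*(b) Cost of a gap.* Assign each job to the gap in which it is uploaded. Since $ra/4\ge2\lambda$, any $r$ successive late jobs move the label to $-\lambda$, and any $r$ successive other jobs move it to $\lambda$.

If a gap contains a late job, Proposition 1 gives a job in each of its first $r$ sweeps. None of these is late, so the label returns to $\lambda$ before the construction leaves the gap. Hence every rare job has label $\lambda$ and cost at most $-1$.

A common job with label $-\lambda$ also costs at most $-1$. The other common jobs of a gap are at most $\sigma_r$ jobs that are not late and at most $r$ late ones. So there are at most $\min\{D,2\sigma_r\}$ of them, and each costs at most $A=\lceil3+4/\alpha\rceil$. Any set of the lineage's jobs in one gap therefore costs at most

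$$Y=A\min\{D,2\sigma_r\}\ge1 .$$

Call a gap *good* if it contains at least $2(A+1)\sigma_r+1$ sweeps, and *bad* otherwise. Consider a good gap that ends before the lineage does. By Proposition 1, one of two cases holds. Either every sweep contains a job, and the gap's common jobs cost at most $-1$ in total. Or a rare job spans the gap, and the gap contains no common job.

*(c) Cost of a block.* Group the gaps into consecutive blocks of $m$. Let $I$ indicate that the $m$ rare uploads of a block come from distinct clients. Then $\iota=\mathbb EI$ is a positive constant.

Consider a block strictly between the first and last blocks of a segment. Its good gaps have nonpositive cost. If $I=1$ and its first gap is good, the block gains a cost of $-1$ in either case of (b), because a rare job spanning that gap must be uploaded within the block. Using $Y\ge1$ when the first gap is bad, the block costs at most

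$$\xi=2\sum_{\text{gaps of the block}}Y\mathbf 1_{\rm bad}-I .$$

These variables are i.i.d. across blocks and depend only on the arrivals.

*(d) Exponential moment.* Put $C_1=\mu(2(A+1)\mu+1)$ and $\gamma=1/(2AC_1r)$. By (2), $\mathbb Ee^{5\gamma Y}\le2$, and hence $\mathbb E[Y^2e^{4\gamma Y}]\le4/\gamma^2$.

A gap with $D>C_1r$ is good whenever $\sigma_r\le\mu r$ and $\sigma_{C_1r/\mu}\le C_1r$. So (2) gives $P(\text{bad},\,D>C_1r)\le2e^{-r}$. If instead $D\le C_1r$, then $Y\le AD$ and $2\gamma Y\le1$. By Cauchy–Schwarz and $C_1r<b(u_-)$,

$$\beta:=\mathbb E[Ye^{2\gamma Y}\mathbf 1_{\rm bad}]\le eAu_-+4AC_1r\sqrt{2e^{-r}} .$$

Choose $u_-$ small and $r_0$ large, so that $\beta\le\iota/(4m)$ for all $r\ge r_0$. The $m+1$ terms of $\xi$ are independent, so

$$\mathbb Ee^{\gamma\xi}\le(1+2\gamma\beta)^m(1-\gamma\iota/2)\le1 .$$

*(e) Union bound.* Suppose a segment costs more than $1/(Qa)$. Then either one of its two end blocks has $\sum Y>1/(3Qa)$, or the blocks between them have $\sum\xi>1/(3Qa)$.

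For a given block, the first event has probability at most $2^me^{-\gamma/(3Qa)}$. From a given starting block, $\exp(\gamma\sum\xi)$ is a nonnegative supermartingale. The probability that the sum ever exceeds $1/(3Qa)$ is therefore at most $e^{-\gamma/(3Qa)}$. A union bound over at most $n$ blocks completes the proof. □

### E. Assembling the Instance

Set $\lambda=108\varepsilon/(\alpha\sqrt G)$, which is at most $1/6$ by (1). For $L'\le L$, put $\ell=9\varepsilon/L'$ and consider the scaled gate $3\varepsilon\ell\,h_i(\cdot/\ell)$, started at $(0,2\ell)$.

It is $L'$-smooth, its gradients have norm at most $\sqrt G/3$, and its initial suboptimality is $54\varepsilon^2/L'$. Training it with step $\eta$ is the same as training the gate with $a=\eta L'/3$. Wherever $V_\lambda\ge1$ in $\Omega$, the scaled target has gradient norm at least $6\varepsilon/5$. This condition is preserved by convex combinations.

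Place the slope and two scaled gates, with $L'=L$ and $L'=\sqrt\lambda\,L$, on disjoint coordinates of $\mathbb R^5$. By (1), $\varepsilon^2/L\le\alpha\lambda\Delta/108$. The total suboptimality is therefore at most $\Delta/2+\alpha\sqrt\lambda\,\Delta\le\Delta$, and we have a valid convex instance.

Given $\eta$, consider the first gate if $\eta L\le\sqrt\lambda$, and the second otherwise. In both cases $a\le\sqrt\lambda/3$. In the second case, also $a>\lambda/3$. Let $r=\max\{r_0,\lceil8\lambda/a\rceil\}$, so that $8\lambda\le ar\le C\sqrt\lambda$.

Write $b=b(u_-)$ and take $b_0>C_1r_0$. Since $P(D\le2\kappa)\ge\frac12\ge u_-$, we have $b\le2\kappa$.

*Case $C_1r<b$.* Lemma 2 applies. For $n\le b\Lambda$, its failure probability is at most $C\kappa\Lambda e^{-c/\sqrt\lambda}$, which is at most $1/4$ by (1).

*Case $C_1r\ge b$.* Here $r>r_0\ge24$, which rules out the second gate. Hence

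$$\frac b{C_1}\le r\le\frac{16\lambda}a=\frac{48\lambda}{\eta L},$$

so $\eta\le C\varepsilon/(bL\sqrt G)$. Now (3) applies for all $n\le cb\Lambda$. ■

## S-II. Proof of Theorem 2

### A. Bounding the Counts

Write $b=b(u_+)$. By induction, at the end of round $k$ every common client satisfies

$$\alpha_jkM\le n_j\le\alpha_jkM+(m+1)b\le\alpha_j(k+1)M .$$

So a round adds at most $2M$ common jobs to the token.

Conditional on the past, a trial with request $(j,i)$ has

$$\mathbb EJ=\sum_{d=3}^bP(D=d)\,q_j^2q_i\,\big(1+(d-3)q_j\big)\ge q^4(u_+-2)=\frac8\alpha .$$

Since $0\le J\le b$, we have $e^{-J/b}\le1-J/(2b)$, and so $\mathbb Ee^{-J/b}\le e^{-4/(\alpha b)}$. Hence $\exp\big(\sum(4/\alpha-J)/b\big)$, summed over the round's successive trials with a request, is a supermartingale.

Let $W_k$ be the number of such trials in round $k$. Optional stopping and $\sum J\le2M$ give $\mathbb E[e^{4W_k/(\alpha b)}\mid\text{past}]\le e^{2M/b}$. By Jensen's inequality,

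$$\mathbb E[e^{W_k/b}\mid\text{past}]\le\Gamma:=e^{\alpha M/(2b)},\qquad 2\le\Gamma\le e^{(N+1)/2}.$$

Let $X_k=\max_{i\in\mathcal R}(n_i-\alpha_ikM-1)_+$ at the end of round $k$, with $X_0=0$. Trials without a request never raise $n_i$ above $\alpha_ikM+1$. Every other trial adds one rare job. Therefore

$$X_k\le(X_{k-1}-\alpha M)_++W_k,$$

and by induction

$$\mathbb Ee^{X_k/b}\le\Gamma\big(1+\Gamma^{-2}\,\mathbb Ee^{X_{k-1}/b}\big)\le2\Gamma .$$

### B. Error and Duration

Throughout round $k$, every count is within $2M+1+X_k$ of $\alpha_ikM$. The round therefore adds at most $C(b+X_k)$ gradient steps to the token, and $\delta_s\le C(b+X_k)$ during them. Since $\mathbb E(b+X_k)^3\le Cb^3$, Proposition 2 gives

$$\mathbb E\sum_{s\text{ in rounds }1,\dots,k}\|\nabla f(\vartheta_s)\|^2\le\frac{4\Delta}\eta+CL^2\eta^2Gkb^3 .\tag{5}$$

These rounds contain at least $kM$ token jobs. Output the starting point of a uniformly random one of the first $kM$. This point is $\theta^0$ or an upload. Take $\eta=c\varepsilon/(bL\sqrt G)$ and $k=\lceil C\Lambda\rceil$. Then (5) gives $\mathbb E\|\nabla f\|^2\le\varepsilon^2/4$, so the output has $\|\nabla f\|\le\varepsilon$ with probability at least $3/4$.

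Each trial adds at least one job and uses at most $1+1/q$ rare uploads in expectation. With probability at least $3/4$, the output is therefore available within $4(1+1/q)kM\le Cb\Lambda$ rare uploads. Both events hold with probability at least $1/2$. ■

## S-III. Proof of Theorem 3

### A. Lower Bound

Use the slope and one further coordinate $x$ starting at $0$. Let $R=\sqrt G/(3L)$. Put $x_i=x_{\mathcal C}:=\alpha_{\mathcal R}R$ for common clients and $x_i=-\alpha_{\mathcal C}R$ for rare clients. Define

$$\partial_xF_i=L\big(\operatorname{clip}_{[-R,R]}(x)-x_i\big).$$

This is a valid convex instance. All models have $x\in[-\alpha_{\mathcal C}R,\,x_{\mathcal C}]$, where $\partial_xf=Lx$. A common job maps $x$ to at least $x+\eta L(x_{\mathcal C}-x)$.

Let $\chi_j$ be the least $x$ broadcast during sweep $j$ of a gap. By (B1), a model broadcast in sweep $j+1$ averages uploads made after the first pass of sweep $j$. Those jobs started in sweep $j$ or later. Induction over events gives

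$$\chi_{j+1}\ge\chi_j+\eta L(x_{\mathcal C}-\chi_j).$$

Thus the values $\chi_j$ below $x_{\mathcal C}/2$ are at least $\eta Lx_{\mathcal C}/2$ apart. Among $H\ge4$ sweeps, at least half have $|\chi_j|\ge x_{\mathcal C}\min\{1/2,\ \eta LH/16\}$. Such a gap contributes at least $cGH\min\{1,\eta LH\}^2$ to $\sum_t\|\nabla f(\theta^t)\|^2$.

Condition on a gap length $D\ge\kappa/2$. By (2), with probability at least $1/2$ the gap has at least $\lfloor(D-1)/\mu\rfloor\ge\max\{4,cD\}$ sweeps. Since $\mathbb E[D\mathbf 1\{D\ge\kappa/2\}]\ge\kappa/2$, we conclude that

$$\mathcal E_n\ge cG\min\{1,\eta L\kappa\}^2 .$$

By (1), $\mathcal E_n\le\varepsilon^2$ therefore forces $\eta\le C\varepsilon/(\kappa L\sqrt G)$. For such $\eta$, (3) gives $\mathcal E_n\ge4\varepsilon^2$ whenever $n\le c\kappa\Lambda$.

### B. Upper Bound

Under memoryless arrivals, each event belongs to client $i$ with probability $p_i\ge q/\kappa$. Say that a client is *reset* when it starts from the token in step 1 of a trial, or at event $0$. Let $\Xi$ count its uploads after a reset, up to and including its next reset. We claim that, conditional on the past,

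$$\mathbb E\,\Xi^3\le C\kappa^3 .\tag{6}$$

From any event, wait for the next rare upload and then for a further upload by the client that is then the holder. A new trial has begun by that time. The number of uploads by $i$ during each of these two waits is dominated by one plus a geometric variable of mean at most $\kappa p_i/q$. Hence the number of uploads by $i$ in a trial, or in the remainder of one, has conditional $L^3$ norm at most $C\kappa p_i$.

Each new trial resets $i$ with conditional probability at least $p_i$. Minkowski's inequality now gives

$$\|\Xi\|_3\le C\kappa p_i\Big(1+\sum_{l\ge0}(1-p_i)^{l/3}\Big)\le C\kappa,$$

which is (6).

The broadcast at a successful transfer equals the preceding broadcast, so omitting transfers changes the sum of squared gradients by at most a factor of $2$. Every other broadcast comes from the token of the uploader's latest reset through fewer than $\Xi$ of that client's jobs. The broadcasts belonging to one reset therefore contribute at most

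$$2\,\Xi\,\|\nabla f(\text{token})\|^2+2L^2\eta^2Q^2G\,\Xi^3 .$$

At most $n+1$ trials begin by event $t_n$. Each has at most $N+1$ resets, and all lie in the first $n+1$ rounds. Combining (5), (6) and $b(u_+)\le C\sqrt\kappa$ gives

$$\mathcal E_n\le\frac{C\Delta}{\eta n}+CL^2\eta^2G\kappa^2 .$$

Take $\eta=c\varepsilon/(\kappa L\sqrt G)$ and $n\ge C\kappa\Lambda$. ■
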